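\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\title{Large deviations of quantum U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical $U$-statistic with bounded kernel always satisfies a large deviation principle (LDP). We show that this is false for the outcome of measuring a quantum $U$-statistic in an i.i.d.\ state $\rho^{\otimes n}$. The maximally mixed state is the only state on $\C^d$ in which every $U$-statistic satisfies an LDP. In any other state, some kernel of order two has tails which decay at different exponential rates for even and odd $n$.

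For kernels of order two on qubits we give a complete classification. The LDP holds in all faithful states if and only if the kernel is not \emph{resonant}. Resonance is an explicit condition, partly algebraic and partly Diophantine, and is met only by a null set of kernels. The rate function is obtained from a Hamilton--Jacobi equation on the Bloch sphere, for which we prove a comparison principle.
\end{abstract}

\section{Introduction}

Take $n$ independent random variables with a common law, and average a bounded symmetric function of $r$ arguments over all $r$-subsets of them. Two kinds of limit theorem govern the resulting $U$-statistic. Its typical fluctuations are described by polynomials in Gaussian variables. Its deviations of order one are exponentially unlikely, with a rate given by a relative entropy \cite{EL,ES}. The first kind of theorem calibrates a test, and the second gives its error exponents.

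Gu\c{t}\u{a} and Butucea \cite{GB} introduced the quantum counterpart. For a selfadjoint, permutation invariant kernel $K$ on $(\C^d)^{\otimes r}$ they set
$$
U_n=\binom nr^{-1}\sum_{|\beta|=r}K^{(\beta)},
$$
where $K^{(\beta)}$ acts on the systems labelled by $\beta\subset\{1,\dots,n\}$. Measuring $U_n$ on $n$ copies of a state $\rho$ gives an outcome with law
$$
\Pn(B)=\Tr\big(\rho^{\otimes n}\,1_B(U_n)\big).
$$
They found the limiting moments of the fluctuations and proposed tests based on $U_n$, whose type II error they estimated by extrapolating the Gaussian approximation. The true error exponents depend on the second kind of theorem. Does $\Pn$ satisfy a large deviation principle?

Earlier work approaches this question from two sides. The quantum Laplace--Varadhan formula \cite{PRV,RW,DMNR} evaluates $\Tr\exp(\log\rho^{\otimes n}+ntU_n)$ for every $t$. The generating function of $\Pn$, however, is $\Tr(\rho^{\otimes n}e^{ntU_n})$, a distinction stressed in \cite{DMNR}. Generating functions of this second type have been studied perturbatively, for lattice systems \cite{NR} and for mean-field models \cite{KV}. For $U$-statistics, Dasgupta, Warsi and Chatterjee \cite{DWC} recently obtained a Bernstein inequality and a moderate deviation principle. We know of no earlier counterexample to the LDP for $U_n$. Nor do we know of a full LDP in a non-tracial state, apart from cases in which $U_n$ can be diagonalised explicitly.

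Our first result, Theorem \ref{th.states}, shows that the answer is negative in every state except $\one/d$. If $p>q\ge0$ are two eigenvalues of $\rho$ and $\epsilon>0$ is small, there is a kernel of order two for which a tail probability is
$$
\text{at least }\Big(\frac{p+q}2-\epsilon\Big)^n\ \text{ for large even }n,\qquad
\text{at most }\big(\sqrt{pq}+\epsilon\big)^n\ \text{ for large odd }n.
$$

Our second and main result, Theorem \ref{th.main}, decides the question for all kernels of order two on qubits, that is, for all Hamiltonians of Lipkin--Meshkov--Glick type. The LDP holds in every faithful state unless the expectation of $K$, as a function of the Bloch vector $v$, has the form
$$
\text{const}+\lambda|v|^2+(a\cdot v-\zeta)(b\cdot v-\zeta'),\qquad |a|=1,\quad b\notin\R a,\quad |\zeta|<1,\quad(\zeta,\zeta')\ne(0,0),
$$
with $\zeta$ rational or exponentially well approximable by rationals. In that case it fails on an open set of faithful states.

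The obstruction is the quenching of spin tunnelling known from molecular magnets \cite{LDG,vDH}. The rotation which makes a quadratic spin Hamiltonian tridiagonal, and the vanishing of an off-diagonal entry at special fields, are known from that literature \cite{KG,Tabrizi}. The main difficulty is to prove that nothing else can go wrong, since the eigenvectors of $U_n$ are not explicit and $\rho$ is not diagonal in the tridiagonal basis. We represent eigenvectors by polynomials. Their logarithms accumulate on solutions of an algebraic first order equation, as in \cite{BR,RVM}. The new ingredient is a comparison principle (Theorem \ref{th.comparison}): such a solution is determined by its values at no more than four points of the sphere, provided these are finite. At exactly these points the values can be computed from a three-term recurrence.

Section \ref{sec.classical} recalls the classical result and treats the tracial state. Section \ref{sec.qubits} introduces axes and resonance, section \ref{sec.decay} analyses the recurrence, and section \ref{sec.HJ} proves the comparison principle. The two theorems are proved in sections \ref{sec.main} and \ref{sec.states}, and their statistical consequences are discussed in section \ref{sec.appl}.

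\section{Classical U-statistics and the tracial state}\label{sec.classical}

\begin{definition}
The laws $\Pn$ satisfy an LDP if there is a lower semicontinuous $I:\R\to[0,\infty]$ such that, for all closed $F$ and open $O$,
$$
\limsup_n \tfrac1n\log\Pn(F)\le-\inf_F I,\qquad \liminf_n \tfrac1n\log\Pn(O)\ge-\inf_O I .
$$
\end{definition}
Our counterexamples violate the following consequence of an LDP:
\begin{equation}\label{eq.test}
F\subset O\quad\Longrightarrow\quad\limsup_n\tfrac1n\log\Pn(F)\le\liminf_n\tfrac1n\log\Pn(O).
\end{equation}
A classical $U$-statistic with bounded kernel $h$ and sampling law $P$ satisfies an LDP with $I(E)=\inf\{D(Q\|P):\int h\,dQ^{\otimes r}=E\}$ \cite{EL,ES}. Known results give the same formula in the tracial state. We call $f(\sigma)=\Tr(\sigma^{\otimes r}K)$ the \emph{symbol} of $K$.

\begin{proposition}\label{prop.tracial}
If $\rho=\one/d$, every $U$-statistic satisfies an LDP, with $I(E)=\inf\{D(\sigma\|\rho):f(\sigma)=E\}$.
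\end{proposition}
\begin{proof}
Let $Y_n$ be a selfadjoint noncommutative polynomial in empirical averages $\frac1n\sum_jA^{(j)}$, and let $y(\sigma)$ be its value when each average is replaced by $\Tr(\sigma A)$. By \cite{RW},
$$
\tfrac1n\log\big(d^{-n}\Tr\, e^{nY_n}\big)\longrightarrow\max_\sigma\,[\,y(\sigma)-D(\sigma\|\rho)\,].
$$
For a real polynomial $\Phi$, the operator $\Phi(U_n)$ is within $O(1/n)$ in norm of such a $Y_n$, with $y=\Phi\circ f$. By uniform approximation, $\frac1n\log\int e^{n\Phi}d\Pn\to\sup(\Phi-I)$ for all bounded continuous $\Phi$. This is equivalent to the LDP \cite[Theorem 4.4.13]{DZ}.
\end{proof}

\section{Kernels of order two on qubits}\label{sec.qubits}

In sections \ref{sec.qubits}--\ref{sec.main} we take $d=r=2$. In terms of the Bloch vector $v\in\R^3$ the symbol is
$$
f(v)=c_0+c\cdot v+v\cdot Av,
$$
with $A$ real symmetric. If $S_i=\sum_j\sigma_i^{(j)}$ are the collective Pauli operators, then
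\begin{equation}\label{eq.Un}
U_n=c_0+\frac{c\cdot S}{n}+\frac{S\cdot AS-n\Tr A}{n(n-1)} .
\end{equation}
Let $V_N=\mathrm{Sym}^N\C^2$. By Schur--Weyl duality,
$$
(\C^2)^{\otimes n}=\bigoplus_{N=n,n-2,\dots}V_N\otimes\C^{\mu_{n,N}} .
$$
If $N/n\to s$ then $\frac1n\log\mu_{n,N}\to\mathsf h(\frac{1+s}2)$, where $\mathsf h$ is the binary entropy. Denote by $H_{n,N}$ the action of $U_n$ on $V_N$, and choose an orthonormal eigenbasis for it. Then $\Pn(B)$ is the sum of the weights
\begin{equation}\label{eq.weight}
W(\psi)=\mu_{n,N}(\det\rho)^{(n-N)/2}\langle\psi,\rho^{\otimes N}\psi\rangle
\end{equation}
over the basis vectors with eigenvalue in $B$. There are at most $(n+1)^2$ terms. We say that a sequence of unit eigenvectors \emph{tends to $(s,E)$} if $n\to\infty$, $N/n\to s$ and the eigenvalues converge to $E$.

\begin{definition}
A unit vector $a$ is an \emph{axis} if $v\cdot Av=\lambda|v|^2+(a\cdot v)(b\cdot v)$ for some $\lambda\in\R$ and $b\in\R^3$. It is a \emph{cut axis} if $b\notin\R a$ and
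\begin{equation}\label{eq.cut}
f(v)=\mathrm{const}+\lambda|v|^2+(a\cdot v-\zeta)(b\cdot v-\zeta')
\end{equation}
for some real $\zeta,\zeta'$ with $|\zeta|<1$. The kernel is \emph{resonant} if it has a cut axis with $(\zeta,\zeta')\neq(0,0)$ and
$$
\liminf_{m\to\infty}\mathrm{dist}(m\zeta,\mathbb Z)^{1/m}<1 .
$$
\end{definition}

Subtracting the middle eigenvalue from $A$ leaves a difference of two squares, so axes always exist. Conversely, $\lambda$ must be the middle eigenvalue. Hence for non-scalar $A$ the axes are exactly $\pm a$ and $\pm b/|b|$.

In \eqref{eq.cut} we have $c=-\zeta'a-\zeta b$, so $(\zeta,\zeta')\neq(0,0)$ just means $c\ne0$. The plane spanned by $a$ and $b$ is invariant under $A$, so resonant kernels lie in the hypersurface $\det(c,Ac,A^2c)=0$. We call $f$ \emph{axial} if it is invariant under the rotations about some line. This includes the case of scalar $A$. Axial symbols have no cut axis.

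Given an axis $a$, choose the basis of $\C^2$ so that $a=(0,0,1)$, and put $b_+=b_1+ib_2$ and $c_+=c_1+ic_2$. The symbol is invariant under rotations about $a$ exactly when $b_+=c_+=0$. The axis is cut exactly when $b_+\ne0$ and $\zeta=-c_+/b_+$ lies in $(-1,1)$.

Let $|k\rangle$, $0\le k\le N$, be the standard basis of $V_N$, with $S_3|k\rangle=(N-2k)|k\rangle$. By \eqref{eq.Un}, $H_{n,N}$ is tridiagonal in this basis. We write $\beta_k$ for its diagonal entries. The entry between $k$ and $k+1$ has modulus
\begin{equation}\label{eq.alpha}
\alpha_k=\frac{\sqrt{(k+1)(N-k)}}{n(n-1)}\,\big|(n-1)c_++(N-2k-1)b_+\big| .
\end{equation}
If $N/n\to s$, then $\alpha_k=\alpha(k/N)+o(1)$ and $\beta_k=\beta(k/N)+o(1)$ uniformly in $k$, where
$$
\alpha(t)=s\sqrt{t(1-t)}\,|c_++zb_+|,\qquad\beta(t)=c_0+\lambda s^2+c_3z+b_3z^2,\qquad z=s(1-2t).
$$
The range of $f$ on the circle $\{|v|=s,\ v_3=z\}$ is $[\beta(t)-2\alpha(t),\beta(t)+2\alpha(t)]$. By Gershgorin's theorem, eigenvectors can therefore tend to $(s,E)$ only if $E\in f(s\Sph)$.

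Suppose that $b_+\neq0$ and that $\zeta=-c_+/b_+$ is real. The last factor in \eqref{eq.alpha} is then $|b_+|\,|N-2k-1-(n-1)\zeta|$. It is smaller than $|b_+|$ for at most one $k$ with $0\le k<N$, which we call $k_*$, and there it equals $|b_+|\delta_n$, with
$$
\delta_n=\mathrm{dist}\big((n-1)(1+\zeta),2\mathbb Z\big).
$$
For $s>0$ we have $k_*/N\to t_*:=(1-\zeta/s)/2$. If $|\zeta|\ge1$ and $N\le n-2$, there is no $k_*$. There is also none, by convention, if $b_+=0$ or $\zeta$ is not real.

\begin{definition}
An increasing sequence of integers $n$ is \emph{regular} if $c=0$, or if $\delta_n^{1/n}\to1$ along it for every cut axis.
\end{definition}

Since $\delta_n\ge\mathrm{dist}((n-1)\zeta,\mathbb Z)$, the full sequence is regular whenever $K$ is not resonant. Regular sequences exist for every kernel. Indeed, by Dirichlet's theorem there are $m\to\infty$ with $m(1+\zeta)/2\to0$ modulo $1$ for all cut axes at once, and $n=m+2$ gives $\delta_n\to1-|\zeta|>0$.

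\section{Decay of eigenvectors along an axis}\label{sec.decay}

Let $f$ be non-axial. Fix an axis $a$, a radius $s\in(0,1]$ and a level $E\in f(s\Sph)$. Define
$$
t_0=\min\{t\in[0,1]:|E-\beta(t)|\le2\alpha(t)\},\qquad
D_a(\tau)=2\int_\tau^{t_0}\mathrm{arccosh}\frac{|E-\beta(t)|}{2\alpha(t)}\,dt\quad(0\le\tau\le t_0).
$$
The integral is finite, because $\alpha$ has finitely many zeros, all of finite order. The next lemma is a ratio asymptotics in the manner of \cite{KVA}, in which we keep track of the one entry that may be very small. We write $\psi_k=\langle k|\psi\rangle$.

\begin{lemma}\label{lem.decay}
Let $N/n\to s$ and $k/N\to\tau<t_0$.

(i) If $\psi$ tends to $(s,E)$, then $|\psi_k|^2\le e^{-ND_a(\tau)+o(N)}$. If $\zeta$ is real and $\tau<t_*<t_0$, the right side may be multiplied by $\delta_n^2$.

(ii) Suppose that $N=sn+O(1)$, and that there is no $k_*$, or $t_*>t_0$, or $\delta_n^{1/n}\to1$. Then there are eigenvectors tending to $(s,E)$ with $|\psi_k|^2\ge e^{-ND_a(\tau)+o(N)}$. This also holds for $k=\tau=t_0=0$.
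\end{lemma}

\begin{proof}
After changing the phases of the basis vectors, the eigenvalue equation reads
\begin{equation}\label{eq.rec}
\alpha_{j-1}\psi_{j-1}+\beta_j\psi_j+\alpha_j\psi_{j+1}=E_n\psi_j,\qquad\psi_{-1}=0 .
\end{equation}
Let $\alpha_j^\sharp=\alpha_j$, except that for $j=k_*$ we replace the factor $\delta_n$ by $1$. Each factor in \eqref{eq.alpha} is piecewise monotone in the index, and each $\log\alpha_j^\sharp$ is $O(\log n)$. Comparing sums with integrals gives, uniformly in $k\le l$,
\begin{equation}\label{eq.riemann}
\frac1N\sum_{k\le j<l}\log\alpha_j^\sharp=\int_{k/N}^{l/N}\log\alpha(t)\,dt+o(1).
\end{equation}

(i) Fix a small $\epsilon>0$ and put $l=\lfloor(t_0-\epsilon)N\rfloor$. On $[0,t_0-\epsilon]$ the function $E-\beta$ has constant sign. We take it to be positive, the other case being symmetric. Then $E-\beta\ge2\alpha+2\eta$ on this interval for some $\eta>0$. Define
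$$
R_0=E_n-\beta_0,\qquad R_j=E_n-\beta_j-\alpha_{j-1}^2/R_{j-1}.
$$
By induction, $R_j\ge\alpha_j+\eta$ and $\alpha_j\psi_{j+1}=R_j\psi_j$ for $j\le l$ and large $n$.

Let $R(t)\ge\alpha(t)+\eta$ be the larger root of $R=E-\beta(t)-\alpha(t)^2/R$. The errors $e_j=|R_j-R(j/N)|$ satisfy $e_0=o(1)$, because $\alpha(0)=0$. They also satisfy $e_j\le\theta e_{j-1}+o(1)$ for a fixed $\theta<1$. Hence $e_j\to0$ uniformly. Since $\log(R/\alpha)$ is the integrand defining $D_a$, \eqref{eq.riemann} yields
\begin{equation}\label{eq.ratio}
|\psi_k|^2=|\psi_l|^2\prod_{k\le j<l}\frac{\alpha_j^2}{R_j^2}
=|\psi_l|^2\,\Delta_n\,e^{-N[D_a(\tau)-D_a(t_0-\epsilon)]+o(N)} .
\end{equation}
Here $\Delta_n=\delta_n^2\le1$ if $k\le k_*<l$, and $\Delta_n=1$ otherwise. Now use $|\psi_l|\le1$ and let $\epsilon\to0$.

(ii) Choose $v$ with $|v|=s$, $v_3=s(1-2t_0)$ and $f(v)=E$. Let $\Omega\in V_N$ be the product vector with Bloch vector $v/s$. Then $\|(S_i/n-v_i)\Omega\|=O(n^{-1/2})$, and so $\|(H_{n,N}-E)\Omega\|=O(n^{-1/2})$.

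Let $\Pi$ be the spectral projection of $H_{n,N}$ for $[E-n^{-1/4},E+n^{-1/4}]$. Let $Q$ project onto the vectors $|j\rangle$ with $|j/N-t_0|\le n^{-1/4}$. By Chebyshev's inequality $\|\Pi Q\Omega\|\to1$, so $\Tr(\Pi Q)\ge1/2$ for large $n$. There are therefore eigenvectors tending to $(s,E)$ and indices $k'$ with
$$
k'/N\to t_0,\qquad|\psi_{k'}|^2\ge\tfrac12(N+1)^{-2}.
$$
Take $l$ as above, or $l=0$ if $t_0=0$. In both cases $|\psi_{l-1}|\le|\psi_l|$. By \eqref{eq.rec} there is a constant $C$ with
$$
\max(|\psi_j|,|\psi_{j+1}|)\le(C/\alpha_j)\max(|\psi_{j-1}|,|\psi_j|).
$$
Thus $|\psi_l|\ge|\psi_{k'}|\prod_{l\le j<k'}(\alpha_j/C)$. Under our hypothesis, replacing $\alpha_j$ by $\alpha_j^\sharp$ for $j<k'$ costs only a factor $e^{o(N)}$. Hence
$$
|\psi_l|\ge\exp\Big(-N\int_{l/N}^{t_0}\log\frac C{\alpha(t)}\,dt+o(N)\Big).
$$
This finishes the case $t_0=0$. Otherwise insert the bound in \eqref{eq.ratio} and let $\epsilon\to0$.
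\end{proof}

\section{The Hamilton--Jacobi equation}\label{sec.HJ}

Let $\phi_\omega\in\C^2$ be a unit vector with Bloch vector $\omega\in\Sph$. Every orthonormal basis of $\C^2$ defines a stereographic coordinate $w$, through $\phi_\omega\propto(1,w)$. Let $\mathcal G$ be the set of functions $g\not\equiv-\infty$ on $\Sph$ such that
$$
u(w)=g(\omega(w))+\log(1+|w|^2)
$$
is subharmonic in every such coordinate. We use the following standard facts \cite[Theorems 4.1.8 and 4.1.9]{Hor}. A sequence $g_n\in\mathcal G$ whose maxima are bounded has a subsequence converging in $L^1$ to some $g\in\mathcal G$. Along it the gradients converge in $L^1$, we have $g\ge\limsup g_n$ at every point, and $\max(g_n-\chi)\to\max(g-\chi)$ for every continuous $\chi$.

For a unit vector $\psi\in V_N$ put
$$
g_\psi(\omega)=\tfrac1N\log|\langle\psi,\phi_\omega^{\otimes N}\rangle|^2\le0 .
$$
This belongs to $\mathcal G$, with $u=\frac1N\log|\Psi|^2$ for the polynomial $\Psi(w)=\langle\psi,(1,w)^{\otimes N}\rangle$. By Schur's lemma, the squared norm of any $\xi\in V_N$ is $N+1$ times the mean of $|\langle\xi,\phi_\omega^{\otimes N}\rangle|^2$. It therefore lies between the maximum of this function and $N+1$ times the maximum. Applying this to $\xi=(\rho^{1/2})^{\otimes N}\psi$, with $\rho$ faithful, we obtain
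\begin{equation}\label{eq.norm}
\tfrac1N\log\langle\psi,\rho^{\otimes N}\psi\rangle=\max_{\Sph}(g_\psi-\chi_\rho)+O\Big(\frac{\log(N+1)}N\Big),\qquad\chi_\rho(\omega)=\log\langle\phi_\omega,\rho^{-1}\phi_\omega\rangle .
\end{equation}
Similarly $\max g_\psi\to0$ as $N\to\infty$, so the compactness statement applies to the functions $g_\psi$.

\begin{definition}
A \emph{solution} at $(s,E)$ is a function $g\in\mathcal G$ such that
\begin{equation}\label{eq.HJ}
f\big(s(\omega+\nabla g+i\,\omega\times\nabla g)\big)=E\qquad\text{almost everywhere on }\Sph,
\end{equation}
where $f$ is extended to $\C^3$ as a polynomial.
\end{definition}

Put $m(w)=(w,-iw,1)$ and $\nu(w)=(1-w^2,\,i(1+w^2),\,-2w)$. One checks that $\omega=m+\bar w\nu/(1+|w|^2)$ and $\nu=(1+|w|^2)^2\bar\partial\omega$. It follows that $\omega+\nabla g+i\omega\times\nabla g=m+\nu\,\partial u$. Equation \eqref{eq.HJ} thus says that $\partial u$ is a root of
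\begin{equation}\label{eq.quad}
f\big(s(m+p\nu)\big)-E=q_2(w)p^2+q_1(w)p+q_0(w).
\end{equation}
The coefficients are polynomials in $w$. Since $\nu\cdot\nu=0$,
$$
q_2=s^2(a\cdot\nu)(b\cdot\nu),\qquad q_1=s\,c\cdot\nu+2s^2m\cdot A\nu .
$$
The real and imaginary parts of $\nu$ span the tangent plane at $\omega$. So for non-scalar $A$, \emph{the zeros of $q_2$ are exactly the axes}.

\begin{lemma}\label{lem.limit}
If $\psi$ tends to $(s,E)$ with $s>0$, and $g_\psi\to g$ in $L^1$, then $g$ is a solution at $(s,E)$.
\end{lemma}
\begin{proof}
We have $S_i(1,w)^{\otimes N}=(Nm_i+\nu_i\partial)(1,w)^{\otimes N}$. By \eqref{eq.Un} the eigenvalue equation becomes
$$
(q_2+o(1))\,N^{-2}\Psi''+(q_1+o(1))\,N^{-1}\Psi'+(q_0+o(1))\,\Psi=0,
$$
with errors that are locally uniform in $w$. The functions $p_n=\Psi'/(N\Psi)$ converge to $\partial u$ in $L^1_{\rm loc}$, and $\Psi''/(N^2\Psi)=p_n^2+p_n'/N$. If $w_j$ are the zeros of $\Psi$, then
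$$
|p_n'/N|^{2/3}\le N^{-4/3}\sum_j|w-w_j|^{-4/3},
$$
and the integral of the right side over a disc is $O(N^{-1/3})$. Divide the equation by $\Psi$ and pass to the limit almost everywhere along a subsequence.
\end{proof}

The maximum of two solutions is a solution, because its gradient agrees almost everywhere with one of the two gradients. Solutions are locally Lipschitz away from the axes, because the roots of \eqref{eq.quad} are locally bounded there.

\begin{lemma}\label{lem.cont}
Let $f$ be non-axial and $s>0$. A solution which is finite at an axis is continuous there.
\end{lemma}
\begin{proof}
Place the axis at $w=0$ and subtract a constant so that $u(0)=0$. By upper semicontinuity and the sub-mean inequality, the mean of $|u|$ over $\{|w|<\varrho\}$ tends to zero with $\varrho$. So for each $\epsilon>0$ the set $\{u<-\epsilon\}$ has density zero at the origin. It therefore suffices to prove the following claim. If $w_0$ is small and $u(w_0)<-2\epsilon$, then $u<-\epsilon$ on a proportion, bounded below independently of $w_0$, of the disc $B=\{|w-w_0|<|w_0|/10\}$.

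If $b_+\ne0$, then $q_2$ has a simple zero at the origin. Hence $|\nabla u|\le C/|w|$, which gives the claim.

If $b_+=0$, then $q_2=4s^2b_3w^2$ and $q_1(0)=sc_+$. Both $b_3$ and $c_+$ are non-zero, since $f$ is not axial. One root $p_0$ of \eqref{eq.quad} is holomorphic near $0$. The other is $p_0+\vartheta$, with $\vartheta=\gamma w^{-2}(1+O(w))$ and $\gamma\neq0$. The function $\tilde u=u-2\,\mathrm{Re}\int_0^wp_0$ satisfies $\partial\tilde u\in\{0,\vartheta\}$ almost everywhere. On $B$ the argument of $\vartheta$ stays within $\pi/4$ of its value at $w_0$. Hence $\tilde u$ is non-increasing in $B$ along a cone of directions of opening $\pi/2$, and $\tilde u\le\tilde u(w_0)$ on a quarter of $B$. Since $u-\tilde u=O(|w|)$, the claim follows.
\end{proof}

\begin{theorem}[comparison principle]\label{th.comparison}
Let $f$ be non-axial and let $g_1,g_2$ be solutions at $(s,E)$, with $s>0$. Suppose that at every axis $g_2$ is finite and $g_1\le g_2$. Then $g_1\le g_2$ on $\Sph$.
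\end{theorem}
\begin{proof}
Replace $g_1$ by $\max(g_1,g_2)$, so that the two solutions agree at the axes. By Lemma \ref{lem.cont} both are continuous on $\Sph$. Choose a coordinate in which $w=\infty$ is an axis. For $\epsilon>0$ the function $\Phi=(u_1-u_2-\epsilon)_+$ is Lipschitz, with compact support in $\C\setminus\{q_2=0\}$.

At almost every point where $\bar\partial\Phi\ne0$, the numbers $\partial u_1$ and $\partial u_2$ are different. They are then the two roots of \eqref{eq.quad}, so their sum is $-q_1/q_2$. This quotient is holomorphic near the support of $\Phi$. Integrating by parts, we find
$$
0=\int\bar\partial\Phi\,\Big(\partial u_1+\partial u_2+\frac{q_1}{q_2}\Big)=-\frac14\int\Phi\,d(\Delta u_1+\Delta u_2).
$$
The measures $\Delta u_i$ are positive and $\Phi\geq0$, so $\int\Phi\,d\Delta u_i=0$ for $i=1,2$. Consequently
$$
\int|\nabla\Phi|^2=\int\nabla\Phi\cdot\nabla(u_1-u_2)=0 .
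$$
Thus $\Phi=0$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{corollary}\label{cor.G}
Let $f$ be non-axial, $s\in(0,1]$ and $E\in f(s\Sph)$. There is exactly one solution $G_{s,E}$ at $(s,E)$ with $G_{s,E}(a)=-D_a(0)$ at every axis $a$. It has the following properties.

(i) If $\psi$ tends to $(s,E)$ and $g_\psi\to g$ in $L^1$, then $g\le G_{s,E}$.

(ii) Along every regular sequence there are eigenvectors $\psi^a$, one for each axis, which tend to $(s,E)$ and satisfy $\max_ag_{\psi^a}\to G_{s,E}$ in $L^1$.
\end{corollary}
\begin{proof}
We first show that every limit $g$ as in (i) satisfies $g(a)\le-D_a(0)$. This is trivial if $t_0=0$. Otherwise fix $0<\tau<t_0$, place $a$ at $w=0$, and use
$$
|\Psi(w)|\le\sum_k\binom Nk^{1/2}|\psi_k||w|^k .
$$
By Lemma \ref{lem.decay}(i), the terms with $k\le\tau N$ contribute at most $(1+|w|^2)^{N/2}e^{-ND_a(\tau)/2+o(N)}$. For $|w|\le1$ the others contribute at most $2^{N/2}|w|^{\tau N}$. Hence $g\le-D_a(\tau)$ almost everywhere near $a$, and therefore at $a$. Let $\tau\to0$.

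Now take a regular sequence, and choose $N\le n-2$ with $N=sn+O(1)$. We check that the hypothesis of Lemma \ref{lem.decay}(ii) holds for every axis. If the axis is not cut, there is no $k_*$. If it is cut and $c\ne0$, then $\delta_n^{1/n}\to1$.

If it is cut and $c=0$, then $t_*=1/2$ and $f$ is even, so $t_0\le1/2$. Equality would confine the level set $\{|v|=s,\ f=E\}$ to the equator $a\cdot v=0$. By \eqref{eq.cut}, this level set would then also contain the different great circle $b\cdot v=0$, a contradiction. Thus $t_0<t_*$.

The lemma, with $k=0$, gives eigenvectors $\psi^a$ with $\liminf g_{\psi^a}(a)\ge-D_a(0)$. Every subsequence has a further subsequence along which all the $g_{\psi^a}$ converge. By Lemma \ref{lem.limit} the maximum of the limits is a solution, and it takes the value $-D_a(0)$ at each axis. This proves existence. Theorem \ref{th.comparison} gives uniqueness and (i), and uniqueness gives (ii).
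\end{proof}

If $f$ is axial, take its line of symmetry as the axis. Then $H_{n,N}$ is diagonal, and we use the eigenbasis $|k\rangle$. As $k/N\to t$, the functions $g_{|k\rangle}$ converge in $L^1$ to
$$
g_t(\omega)=\mathsf h(t)+t\log\frac{1-\omega_3}2+(1-t)\log\frac{1+\omega_3}2 .
$$
In this case we define $G_{s,E}=\max\{g_t:\beta(t)=E\}$.

\section{The large deviation principle}\label{sec.main}

Let $\rho$ be faithful. For $s\in[0,1]$ and $E\in f(s\Sph)$ define
$$
J(s,E)=-\mathsf h\Big(\frac{1+s}2\Big)-\frac{1-s}2\log\det\rho-s\max_{\Sph}\,(G_{s,E}-\chi_\rho),
$$
omitting the last term if $s=0$. Put $J(s,E)=\infty$ for all other $E$, and let
\begin{equation}\label{eq.rate}
I(E)=\inf_{0\le s\le1}J(s,E).
\end{equation}

\begin{theorem}[classification of qubit kernels]\label{th.main}
Let $K$ be a kernel of order two on qubits.

(i) If $K$ is not resonant, then $U_n$ satisfies the LDP in every faithful state, with rate function \eqref{eq.rate}.

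(ii) If $K$ is resonant, then the LDP fails on a non-empty open set of faithful states. In every faithful state the upper bound with rate \eqref{eq.rate} still holds, and the lower bound holds along every regular sequence.
\end{theorem}

\begin{proof}
\emph{The large deviation bounds.} Formulas \eqref{eq.weight} and \eqref{eq.norm}, together with Corollary \ref{cor.G}, give two statements.
\begin{itemize}
\item[(U)] If $\psi$ tends to $(s,E)$, then $\limsup\frac1n\log W(\psi)\le-J(s,E)$.
\item[(L)] If $E\in f(s\Sph)$, then along every regular sequence there are $\psi$ tending to $(s,E)$ with $\frac1n\log W(\psi)\to-J(s,E)$.
\end{itemize}
For (L), take for each $n$ the $\psi^a$ of largest weight. For axial $f$, both statements follow from $g_{|k\rangle}\to g_t$. For $s=0$ they hold because $\|H_{n,N}-c_0\|\to0$ and $\langle\psi,\rho^{\otimes N}\psi\rangle=e^{o(n)}$.

A diagonal argument using (L) and then (U) shows that $J$ is lower semicontinuous. Hence so is $I$, and $I\ge0$ because $W\le1$. The lower bound for open sets follows from (L). For a closed set $F$, the probability $\Pn(F)$ is at most $(n+1)^2$ times its largest term. Every subsequence of the corresponding eigenvectors has a further subsequence tending to some $(s,E)$ with $E\in F$, so (U) gives the upper bound. This proves (i) and the second sentence of (ii).

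\emph{A level on one side of the cut.} Let $K$ be resonant, with $f$ as in \eqref{eq.cut}. Put
$$
\hat b=b/|b|,\qquad\hat\zeta=\zeta'/|b|,\qquad\ell_1=a\cdot v-\zeta,\qquad\ell_2=\hat b\cdot v-\hat\zeta .
$$
On $\Sph$ we have $f=\mathrm{const}+|b|\ell_1\ell_2$. The product $\ell_1\ell_2$ takes both signs there, since the circle $\ell_1=0$ is not contained in the plane $\ell_2=0$. Moreover $4\ell_1\ell_2=(\ell_1+\ell_2)^2-(\ell_1-\ell_2)^2$, and the vectors $a\pm\hat b$ are orthogonal.

Suppose that $\zeta+\hat\zeta\ne0$. The reflection which reverses $a+\hat b$ preserves $\ell_1-\ell_2$. It shows that at every maximiser of $f$ on $\Sph$, the sign of $\ell_1+\ell_2$ is opposite to that of $\zeta+\hat\zeta$. Since $\ell_1\ell_2>0$ at these points, $\ell_1$ has this same sign at all of them. If instead $\zeta-\hat\zeta\neq0$, the same argument applies to the minimisers.

So there is a level $E\in f(\Sph)$ whose level set on $\Sph$ lies strictly on one side of the plane $\ell_1=0$. Replacing $a$ by $-a$ if necessary, we may assume that it lies in $\{a\cdot v<\zeta\}$. For $s=1$ this means $0<t_*<t_0$. Write $D=D_a(0)$.

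\emph{Failure of the LDP.} For $n=2m+1$ we have $\delta_n=2\,\mathrm{dist}(m\zeta,\mathbb Z)$. By resonance there are $\gamma>0$ and an infinite set $\mathcal N$ of integers on which $\delta_n\le e^{-\gamma n}$. We claim that there is $\eta>0$ such that, for all large $n\in\mathcal N$,
$$
|\psi_k|^2\le e^{-n(D+\gamma)}
$$
whenever $N\ge(1-2\eta)n$, $k\le\eta n$, and the eigenvalue of $\psi$ lies in $O=(E-\eta,E+\eta)$. Otherwise we would obtain eigenvectors tending to $(1,E)$ and indices $k=o(N)$ which contradict the last assertion of Lemma \ref{lem.decay}(i).

Take $\rho=\mathrm{diag}(1-q,q)$ in the basis adapted to $a$. Each copy of $|k\rangle\in V_N$ is an eigenvector of $\rho^{\otimes n}$ with eigenvalue $(1-q)^{n-j}q^j$, where $j=k+(n-N)/2$. The vectors with $j>\eta n$ have total mass at most $2^nq^{\eta n}$, and the claim applies to all the others. Hence
$$
\Pn(O)\le2^nq^{\eta n}+(n+1)e^{-n(D+\gamma)}\qquad\text{for large }n\in\mathcal N .
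$$
Let $F=[E-\eta/2,E+\eta/2]$. Along a regular sequence, Lemma \ref{lem.decay}(ii) with $N=n-2$ and $k=0$ gives
$$
\Pn(F)\ge(1-q)^ne^{-nD+o(n)} .
$$
Choose $q>0$ so small that $2q^\eta\le e^{-D-\gamma}$ and $1-q\ge e^{-\gamma/2}$. Then \eqref{eq.test} is violated by at least $\gamma/2$. The violation persists for every state $\rho'$ with $e^{-\gamma/8}\rho\le\rho'\le e^{\gamma/8}\rho$, since passing to $\rho'$ changes all probabilities by a factor of at most $e^{n\gamma/8}$.
\end{proof}

\begin{ex}{\rm
Consider the family
$$
K_h=(\sigma_3-h)\otimes(\sigma_1-h)+(\sigma_1-h)\otimes(\sigma_3-h),\qquad h\in\R .
$$
The kernel $K_h$ is resonant exactly when $0<|h|<1$ and $\liminf_m\mathrm{dist}(mh,\mathbb Z)^{1/m}<1$. Thus the LDP holds in all faithful states for $h=0$, for $h=1/\sqrt2$, and for almost every $h$. It fails in some faithful states for each rational $h$ with $0<|h|<1$.
}\end{ex}

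\begin{ex}{\rm
The kernel $\frac12(\sigma_1\otimes\sigma_2+\sigma_2\otimes\sigma_1)$, one of the examples in \cite{GB}, has $c=0$. It therefore satisfies the LDP in every faithful state. Adding any non-zero multiple of $\sigma_1\otimes\one+\one\otimes\sigma_1$ makes it resonant, with $a=(1,0,0)$ and $\zeta=0$.
}\end{ex}

\section{Non-tracial states}\label{sec.states}

We return to arbitrary dimension, and no longer assume that $\rho$ is faithful.

\begin{theorem}[classification of states]\label{th.states}
Let $\rho$ be a state on $\C^d$ with eigenvalues $p>q\ge0$, and let $0<\epsilon<(p+q)/2$. There are a kernel of order two and a number $x>0$ such that, for all large $n$,
$$
\Pn(U_n\ge x)\ge\Big(\frac{p+q}2-\epsilon\Big)^n\quad(n\text{ even}),\qquad
\Pn(U_n>0)\le\big(\sqrt{pq}+\epsilon\big)^n\quad(n\text{ odd}).
$$
Consequently, every $U$-statistic satisfies an LDP in the state $\rho$ if and only if $\rho=\one/d$.
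\end{theorem}

\begin{proof}
The last sentence follows from the two bounds, the inequality $\sqrt{pq}<(p+q)/2$, \eqref{eq.test} and Proposition \ref{prop.tracial}.

Let $\phi_0,\phi_1$ be orthonormal eigenvectors of $\rho$ for $p$ and $q$, and let $L$ be their span. Let $\Pi$ be the projection onto $\mathrm{Sym}^2L$. Define
$$
Z=2|\phi_0\rangle\langle\phi_0|-\one,\qquad X=|\phi_0\rangle\langle\phi_1|+|\phi_1\rangle\langle\phi_0|,
$$
$$
K_0=-\tfrac12\big[Z\otimes(\one+X)+(\one+X)\otimes Z\big],\qquad K=K_0-\Lambda(\one-\Pi),
$$
where $\Lambda>0$ will be large. Write $U_n=U_n^0-\Lambda T_n$, where $U_n^0$ and $T_n\ge0$ are the $U$-statistics of $K_0$ and $\one-\Pi$. Put $\bar Z=\sum_jZ^{(j)}$ and $\bar X=\sum_jX^{(j)}$. Since $ZX+XZ=0$, the operator $U_n^0$ is a polynomial in $\bar Z$ and $\bar X$. The operator $T_n$ commutes with $\bar Z$, $\bar X$ and $\rho^{\otimes n}$, because $Z$, $X$ and $\rho$ preserve $L$ and $L^\perp$.

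\emph{Odd $n$.} We have
$$
U_n^0=-\frac1{n(n-1)}\sum_j(\bar Z-Z^{(j)})(\one+X)^{(j)} .
$$
The operator $\bar Z-Z^{(j)}$ has even eigenvalues and commutes with the $j$-th term. That term vanishes on its kernel. On each of its other eigenspaces, $\bar Z$ has the sign of the eigenvalue. Since $\one+X\ge0$, it follows that $U_n^0$ commutes with the projection $1(\bar Z>0)$ and is non-positive on its range. As $\|U_n^0\|\le2$, we obtain
\begin{equation}\label{eq.odd}
1(U_n>0)\le1(\bar Z<0)\,1(T_n\le2/\Lambda).
\end{equation}

Decompose $(\C^d)^{\otimes n}$ according to the set of positions lying in $L$, say $m$ of them, and then into the blocks $V_N\otimes\C^{\mu_{m,N}}$ of $L^{\otimes m}$. On such a block the sum of all transpositions of the $m$ positions equals $(N(N+2)+m^2-4m)/4$. Hence
$$
\one-T_n=\frac{3m(m-2)+N(N+2)}{4n(n-1)} .
$$
For large $n$, the condition $T_n\le2/\Lambda$ therefore forces $m\ge N\ge(1-\eta)n$, with $\eta=9/\Lambda$. The total dimension of these blocks is at most
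$$
\sum_{m\ge N\ge(1-\eta)n}\binom nm d^{\,n-m}(N+1)\mu_{m,N}\le e^{n\theta(\eta)+o(n)},
$$
where $\theta(\eta)\to0$ as $\eta\to0$. On the range of the right side of \eqref{eq.odd}, fewer than $n/2$ systems are in $\phi_0$ and at least $(1-\eta)n$ are in $L$. So for $\eta<1/2$ we have $\rho^{\otimes n}\le p^{n/2}q^{(1/2-\eta)n}$ there. A sufficiently large $\Lambda$ gives the bound for odd $n$.

\emph{Even $n$.} On $V_n=\mathrm{Sym}^nL$ we have $T_n=0$. There $U_n$ is the block $H_{n,n}$ of the qubit symbol $f_0(v)=-v_3(1+v_1)$. The axis $a=(0,0,1)$ has $\zeta=0$ and $\delta_n=1$, so Lemma \ref{lem.decay}(ii) applies with $s=1$.

For $E\in(0,1)$, the number $z_0=1-2t_0$ lies in $[-E,0)$. Take $\tau=q/(p+q)<1/2$ and $z=1-2\tau$. By dominated convergence, as $E\to0$,
$$
D_a(\tau)=\int_{z_0}^z\mathrm{arccosh}\frac{|E+y|}{|y|\sqrt{1-y^2}}\,dy\ \longrightarrow\ \int_0^z\mathrm{artanh}\,y\,dy=\log2-\mathsf h(\tau).
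$$
With $k=\lfloor\tau n\rfloor$, the lemma gives
$$
\Pn(U_n\ge E/2)\ge p^{n-k}q^ke^{-nD_a(\tau)+o(n)} .
$$
As $E\to0$, the exponential rate on the right tends to
$$
(1-\tau)\log p+\tau\log q+\mathsf h(\tau)-\log2=\log\frac{p+q}2,
$$
with the convention $0\log0=0$. Choose $E$ small enough and put $x=E/2$.
\end{proof}

\section{Applications to quantum statistics}\label{sec.appl}

\subsection{Error exponents of tests}

A test which compares the outcome of $U_n$ with a fixed threshold errs with the probability of a tail event. Theorem \ref{th.states} shows that such a test need not have an error exponent: adding a single system to the sample can change its error probability by an exponential factor.

For kernels of order two on qubits and faithful states, Theorem \ref{th.main} shows that only resonant kernels can violate the LDP. The qubit version of the kernel proposed in \cite{GB} for testing a particular state is axial. Its large deviations under any faithful alternative are therefore governed by \eqref{eq.rate}, with the explicit functions $g_t$.

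\subsection{The cumulant generating function}

The Laplace--Varadhan limit in \cite{RW,DMNR} always exists. Its counterpart for measurement statistics does not.

\begin{corollary}
Let $d=2$, $K=K_0$ and $\rho=\mathrm{diag}(p,q)$, with $q>0$ sufficiently small. For all sufficiently large $t$, the sequence $\frac1n\log\Tr(\rho^{\otimes n}e^{ntU_n})$ has no limit.
\end{corollary}
\begin{proof}
Let $M>0$ be the maximum of $f_0$ on the Bloch ball. It is attained on $\Sph$, and the spectrum of $U_n$ lies below $M+o(1)$. For odd $n$ we have $1(U_n>0)\le1(\bar Z<0)$, so the trace is at most $1+(2\sqrt{pq})^ne^{ntM+o(n)}$. For even $n$, Lemma \ref{lem.decay}(ii) at $(s,E)=(1,M)$ bounds it below by $p^ne^{-nD_a(0)+ntM+o(n)}$. The two rates differ once $2\sqrt{pq}<pe^{-D_a(0)}$ and $t$ is large.
\end{proof}

\subsection{Deviations close to the mean}

For non-degenerate kernels these phenomena stay away from the mean. We record this as a complement, since it also gives the rate of normal approximation asked for in \cite{GB}. The proof is the standard cluster expansion of \cite{NR}, and related cumulant bounds appear in \cite{DWC}.

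\begin{proposition}
Let $d$, $r$ and $\rho$ be arbitrary, put $\theta=f(\rho)$, and suppose that $\varsigma^2=\lim n\,\mathrm{Var}(U_n)>0$. The distribution function of $\sqrt n(U_n-\theta)/\varsigma$ is uniformly within $O(n^{-1/2})$ of the standard normal one. For all sufficiently small $\epsilon>0$, the two sequences $\frac1n\log\Pn(\pm(U_n-\theta)\ge\epsilon)$ converge.
\end{proposition}
\begin{proof}
Write $nU_n=\sum_\beta h_\beta$, so that $\sum_{\beta\ni i}\|h_\beta\|\le r\|K\|$. Expand $\mathcal Z_n(t)=\Tr(\rho^{\otimes n}e^{ntU_n})$ in powers of $t$, and split each tuple $(\beta_1,\dots,\beta_m)$ into connected components. This expresses $\mathcal Z_n$ as a sum of $\prod_jw(Y_j)$ over families of disjoint sets $Y_j$, where
$$
w(Y)=\sum_{m\ge1}\frac{t^m}{m!}\sum_{\substack{(\beta_1,\dots,\beta_m)\text{ connected}\\ \cup\beta_j=Y}}\Tr(\rho^{\otimes n}h_{\beta_1}\cdots h_{\beta_m}).
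$$
For complex $|t|\le(2e^2r^2\|K\|)^{-1}$, counting rooted spanning trees gives
$$
\sum_{Y\ni i}|w(Y)|e^{|Y|/r}\le\frac1r\sum_{m\ge1}\frac{m^{m-1}}{m!}\big(er^2\|K\||t|\big)^m\le\frac1r .
$$
By the Koteck\'y--Preiss theorem \cite{KP}, this inequality implies that $\frac1n\log\mathcal Z_n$ is analytic and bounded by $1/r$ on that disc.

Each moment of $\sum_\beta K^{(\beta)}$ is a polynomial in $n$. Each Taylor coefficient of $\frac1n\log\mathcal Z_n$ is therefore a bounded rational function of $n$, and so converges with error $O(1/n)$. Thus $\frac1n\log\mathcal Z_n$ converges inside the disc to an analytic function $\theta t+\varsigma^2t^2/2+O(t^3)$. Esseen's smoothing inequality gives the first claim. The usual exponential change of measure gives the second, since the limit is strictly convex near $0$.
\end{proof}

\section{Conclusions and outlook}

Quantum $U$-statistics resemble classical ones at the scale of fluctuations, but not at the scale of large deviations. Every state other than the maximally mixed one admits a kernel of order two with no LDP. For qubit kernels of order two the obstruction is identified exactly: a single off-diagonal entry of a tridiagonal matrix becomes exponentially small along a subsequence of sample sizes.

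Our classification of kernels is restricted to $d=r=2$ and to faithful states. Faithfulness is what allows $L^1$ limits to be used in \eqref{eq.norm}. The order enters through the tridiagonal form and through Theorem \ref{th.comparison}, whose proof uses the fact that two distinct roots of a quadratic equation have a known sum. We expect that for all $d$ and $r$ the LDP holds in faithful states for almost every kernel, but we have not proved this.

\end{document}
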